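# The Memory Cost of Traversing Each Edge Once in Graph Trimming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph trimming repeatedly deletes the vertices that have no outgoing edges. The AC-6-based algorithm of Guo and Sekerinski does this without reverse edges, traverses no edge twice, and uses $O(n\log n)$ bits for $n$ vertices. We determine how far this memory can be reduced when the graph is given by read-only successor arrays without parallel edges. For $0\le X\le n$, the least memory of a deterministic trimming algorithm that repeats at most $X$ edge traversals is
$$(n-X)\log_2 n\pm O(n\log\log n)\ \text{bits}.$$
The lower bound permits adaptive random access and unlimited computation, and it holds already for deciding acyclicity. We also show that a zero-error randomized algorithm needs $\Omega(n\log n)$ bits if, in expectation, it traverses at most $n/1000$ edges more than AC-6. In contrast, we give a sequential deterministic linear-time algorithm that uses $O(n\log\log n)$ bits and traverses at most $n$ edges more than AC-6, however dense the graph is.

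## 1 Introduction

Trimming is a standard first step in decomposing a large directed graph into strongly connected components [14, 15]. In applications such as model checking, two resources are scarce. Memory limits the size of the graphs that can be handled. Edge traversals are costly, since an edge may have to be computed or fetched whenever it is needed. Reverse edges are often unavailable.

Guo and Sekerinski [11] relate trimming to arc-consistency and derive a trimming algorithm from AC-6 [3]. Each vertex scans its successors until it finds one that is still present. It resumes the scan only if that successor is removed. Thus no edge is traversed twice, and many are never traversed. We write $W=W(G)$ for the number of edges this algorithm traverses on a graph $G$ with $n$ vertices and $m$ edges.

The price is three words of memory per vertex, although the answer takes one bit per vertex. It is natural to expect that these words can be saved, since depth-first search (DFS) can run in linear time with $o(n\log n)$ bits [10, 12]. However, those DFS algorithms recover forgotten information by reading edges again. In this work, we ask how many such extra traversals trimming needs.

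### 1.1 The New Bounds

Table 1 summarizes the answer. Logarithms are binary, and $X$ is an integer with $0\le X\le n$.

| Trimming | Traversals | Memory in bits |
|---|---|---|
| AC-6-based [11] | $W$, none repeated | $O(n\log n)$ |
| Any deterministic algorithm (Theorem 1) | at most $X$ repeated, or at most $W+X$ in total | $\ge (n-X)\log n-O(n\log\log n)$ |
| Any zero-error algorithm (Theorem 2) | at most $W+X$ in expectation | $\ge (n/24-18X)\log n-O(n)$ |
| Algorithm 1 (Theorem 4) | at most $W+X$ in total, at most $X$ repeated | $\le (n-X)\log m+O(n\log\log n)$ |
| Its variant (Theorem 5) | at most $X$ repeated | $\le (n-X)\log n+O(n\log\log n)$ |

*Table 1. Trimming from read-only successor arrays without parallel edges.*

Up to the error term, each repeated traversal saves a deterministic algorithm exactly $\log n$ bits, until the leading term vanishes at $X=n$. This point does not depend on $m$. That may be unexpected, since an algorithm that forgets where a scan stopped would seem to need many traversals to find the place again. Our algorithm usually needs only one. It approaches the place from the unread side and uses checksums to recognize it.

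### 1.2 Contribution

- We prove the deterministic lower bound, on graphs of out-degree $O(\log^2 n)$. The memory of AC-6-based trimming is therefore optimal up to a constant factor among deterministic algorithms that traverse no edge twice.
- We prove the randomized lower bound, on graphs of out-degree 3.
- We give sequential algorithms that attain the last two rows of Table 1. For $X=n$, the first takes $O(n+W)$ time.

Section 2 defines the model. Sections 3 and 4 prove the lower bounds, and Section 5 presents the algorithms. Section 6 discusses related work, and Section 7 concludes.

## 2 Preliminaries

Let $G=(V,E)$ be a directed graph with $V=\{1,\dots,n\}$, where $n$ is sufficiently large. Loops are allowed, but parallel edges are not. A vertex is *live* if it can reach a cycle, and *trimmable* otherwise. Trimming removes exactly the trimmable vertices. A graph is acyclic if and only if all its vertices are trimmable, so a trimming algorithm also decides acyclicity.

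### 2.1 Graph Storage

The successors of $v$ form a read-only array $v[1],\dots,v[v.\mathit{deg}]$ of distinct vertices, as in the compressed sparse row format. We call its cells *slots*. Out-degrees are available for free. A *traversal* reads one slot of the algorithm's choice, and it is *repeated* if that slot was read before. A vertex is *touched* once one of its slots has been traversed.

**Definition 1 (AC-6 Count).** The *needed* slots of a trimmable vertex are all its slots. Those of a live vertex are the slots up to and including the first that holds a live vertex. The number of needed slots is $W(G)$.

The AC-6-based algorithm, implemented with the edge index of [11], traverses each needed slot once and no other slot.

### 2.2 Memory Model

For the lower bounds, an algorithm with $S$ bits is a multi-way branching program [4] of width $2^S$. Between traversals it is in one of $2^S$ states. Its next action is to traverse a slot or to halt with an answer. This action may depend arbitrarily on the state, the out-degrees, and the number of traversals so far. The next state may also depend on the value read.

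A *zero-error randomized* algorithm is a distribution over correct deterministic algorithms with $S$ bits. Parallel algorithms are covered by fixing a schedule and counting the memory of all workers.

The next two lemmas concern a deterministic algorithm that correctly decides acyclicity on all graphs with given out-degrees.

**Lemma 1.** *On an acyclic graph, the algorithm traverses every slot.*

*Proof.* Otherwise, putting a loop in an untraversed slot changes the correct answer but not the run. ∎

An acyclic graph has $W=m$. On such a graph, making at most $W+X$ traversals is therefore the same as repeating at most $X$.

**Lemma 2 (Splicing).** *Let $G,G',H$ have the given out-degrees, with $G$ acyclic. Suppose that the runs on $G$ and $G'$ are in the same state after $\tau$ traversals. Suppose also that $H$ agrees with $G'$ on the slots read in the first $\tau$ traversals on $G'$, and with $G$ on the slots read in the later traversals on $G$. Then $H$ is acyclic.*

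*Proof.* The run on $H$ follows the run on $G'$ for $\tau$ traversals and then the run on $G$. It thus answers "acyclic". ∎

## 3 The Deterministic Lower Bound

An adversary first reveals about $n\log n$ bits while leaving a few vertices untouched. It then uses the arrays of those few vertices to test nearly all of this information. The construction has to work for every order in which the algorithm may touch the vertices.

### 3.1 The Construction

Let
$$s=\lceil\log n\rceil,\qquad K=\lceil n/s\rceil,\qquad L=8s,\qquad D=2L(s+1).$$
There are $D$ sinks $z_1,\dots,z_D$. The other $n-D$ vertices are *ordinary* and have out-degree $D$. Slot $j$ of an ordinary vertex holds $z_j$ unless we specify otherwise.

**Stage 1.** The adversary fixes the array of an ordinary vertex when it is first touched. It maintains a partition of the ordinary vertices into *clusters*, each with a *head*. Initially, each vertex is the head of its own unmarked cluster. Untouched vertices always remain heads. An untouched vertex is *available* if its cluster is unmarked and has fewer than $L$ vertices.

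Suppose that the algorithm first touches $v$ by traversing slot $j$.

- If the cluster of $v$ has fewer than $L$ vertices, $v$ becomes a *link*. The adversary chooses any available $u\ne v$ and sets $v[j]=u$. We call this a *link edge*. The two clusters merge under the head $u$. The merged cluster is marked if the cluster of $v$ was marked.
- Otherwise, $v$ becomes a *fork*. The adversary puts the two smallest available vertices in slots 1 and 2 of $v$ and marks their clusters. We call these *fork edges*. The cluster of $v$ never changes again.

Stage 1 ends just after the traversal that leaves exactly $K$ ordinary vertices untouched. We call this moment the *cut*.

**Lemma 3.** *Stage 1 always reaches the cut, and it can be played in at least $2^{n\log n-O(n\log\log n)}$ ways.*

*Proof.* At most $n/L$ clusters have $L$ or more vertices. Hence there are at most $n/L$ forks and at most $2n/L$ marked clusters. When $v$ is first touched, at least $K$ other ordinary vertices are untouched. Of these, at least $K-3n/L\ge K/2$ are available, so the adversary can always move.

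Each link or fork edge leads to a vertex that is touched later or not at all. Filling the untouched arrays with sinks therefore gives an acyclic graph at any time. By Lemma 1, the algorithm must go on to touch another vertex, so the cut is reached.

Every play has at least $N=n-D-K-n/L=n-O(n/\log n)$ links. If all choices are made uniformly at random, each play has probability at most $(2/K)^N$. There are thus at least $(K/2)^N$ plays, and $\log(K/2)=\log n-O(\log\log n)$. ∎

At the cut, every cluster has fewer than $2L$ vertices. Link edges stay inside clusters, and each vertex reaches its head along them. Each cluster is entered by at most one fork edge, because forks choose unmarked clusters and two marked clusters never merge. Moreover, a fork edge leads to a cluster whose head is touched after the fork or not at all.

The clusters and fork edges therefore form a forest of binary trees. Its leaves are the $K$ clusters with untouched heads. Order the two children of each inner node so that the left subtree has no more leaves than the right. Break ties and order the trees by any fixed rule. Let $\ell_1,\dots,\ell_K$ be the heads of the leaves from left to right.

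**Definition 2 (Rank).** The *rank* $c(v)$ of an ordinary vertex $v$ is the index of the leftmost leaf in the subtree rooted at its cluster.

**Lemma 4.** *Every ordinary vertex $v$ reaches $\ell_{c(v)}$ along link and fork edges. Link edges preserve rank, and fork edges do not decrease it. Fewer than $D$ vertices have any given rank.*

*Proof.* The first two statements follow from the definition. The clusters of rank $i$ are those found by climbing from leaf $i$ for as long as the current cluster is a left child. Each step at least doubles the number of leaves below. So there are at most $s+1$ such clusters, each with fewer than $2L$ vertices. ∎

**Stage 2.** For each $i<K$, the adversary writes all vertices of rank $i+1$, in increasing order, into the first slots of $\ell_i$. They fit by Lemma 4. In particular, $\ell_i$ gets an edge to $\ell_{i+1}$.

The completed graph is acyclic. Among ordinary vertices, no edge decreases rank, the Stage 2 edges increase it, and the Stage 1 edges alone contain no cycle. Different plays give different graphs, because their first differing choices put different vertices in the same slot. Let $\mathcal G$ be the family of these graphs.

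### 3.2 The Counting Argument

Assume that the algorithm repeats at most $X$ traversals on each $G\in\mathcal G$. The *signature* of $G$ consists of:

1. the state and the number of traversals at the cut;
2. the sequence $\ell_1,\dots,\ell_K$, and the forks with their targets;
3. for each link, the slot of its link edge and whether that slot is traversed after the cut;
4. the targets of the link edges that are traversed after the cut.

Item 1 has at most $2^S(nD+n)$ values. Item 2 has $n^{O(K+n/L)}=2^{O(n)}$ values, and item 3 has at most $(2D)^n$. Every link edge is traversed in Stage 1, so at most $X$ are traversed after the cut. Item 4 thus has at most $n^X$ values once the other items are fixed. The number of signatures is at most
$$2^{S+X\log n+O(n\log\log n)}.\tag{1}$$

**Lemma 5.** *At most $D^n$ graphs in $\mathcal G$ have the same signature.*

*Proof.* Let $G$ and $G'$ have the same signature, with rank functions $c$ and $c'$. Form $H$ by taking the arrays of $\ell_1,\dots,\ell_K$ from $G$ and all other arrays from $G'$. Then $H$ agrees with $G'$ on everything read up to the cut. It differs from $G$ only on link edges that the run on $G$ does not traverse after the cut. By Lemma 2, $H$ is acyclic.

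Suppose that $c'(v)<c(v)$ for some $v$. In $H$, the Stage 1 edges of $G'$ lead from $v$ to $\ell_{c'(v)}$. The Stage 2 edges of $G$ lead from there to $\ell_{c(v)-1}$ and then to $v$. This is a cycle, a contradiction. Hence $c'\ge c$, and by symmetry $c'=c$.

All graphs with this signature thus have the same ranks, and so the same Stage 2 edges. They differ only in the targets of link edges. By Lemma 4, each link has fewer than $D$ possible targets. ∎

**Theorem 1.** *Let $0\le X\le n$. Suppose that a deterministic algorithm with $S$ bits trims, or only decides acyclicity of, all $n$-vertex graphs of out-degree at most $D=O(\log^2n)$. If it repeats at most $X$ traversals on the acyclic ones, then*
$$S\ge(n-X)\log n-O(n\log\log n).$$
*The same holds if it makes at most $W+X$ traversals on them.*

*Proof.* By Lemma 3, Lemma 5 and (1),
$$2^{n\log n-O(n\log\log n)}\le|\mathcal G|\le D^n\,2^{S+X\log n+O(n\log\log n)}.$$
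Take logarithms and use $\log D=O(\log\log n)$. The last statement follows from Lemma 1. ∎

The absence of reverse edges is essential. If the transposed graph is also given as read-only input, AC-4-based trimming [11] repeats no traversal. It needs only an out-degree counter and $O(1)$ flags per vertex, which is $O(n\log\log n)$ bits on these graphs.

## 4 The Randomized Lower Bound

The preceding adversary adapts to the algorithm, so it does not handle random choices. We now use a fixed distribution, in which the algorithm cannot tell for a long time whether it needs one edge per vertex or all edges.

**Theorem 2.** *Let $0\le X\le n$. Suppose that a zero-error randomized algorithm with $S$ bits trims every $n$-vertex graph $G$ of out-degree at most 3 with at most $W(G)+X$ traversals in expectation. Then*
$$S\ge(n/24-18X)\log n-O(n).$$
*In particular, $S=\Omega(n\log n)$ for $X\le n/1000$.*

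*Proof.* Let $h=\lfloor(n-3)/3\rfloor$ and $k=3h$. Fix $h$ ordinary vertices of each of the types 1, 2 and 3. The other vertices are sinks and include $z_1,z_2,z_3$. A *layering* $\pi$ assigns a layer in $\{1,\dots,h\}$ to each ordinary vertex, so that each layer has one vertex of each type. There are $(h!)^3$ layerings.

In the *ring* $R_\pi$, slot $j$ of an ordinary vertex holds the vertex of type $j$ in the cyclically next layer. The acyclic graph $G_\pi$ is the same, except that the arrays in layer $h$ are $(z_1,z_2,z_3)$. We have $W(R_\pi)=k$ and $W(G_\pi)=3k$.

Write $k+Y_1$ and $3k+Y_2$ for the numbers of traversals on $R_\pi$ and $G_\pi$. On $R_\pi$, every ordinary vertex is touched. Otherwise, replacing its array by sinks would make it trimmable without changing the run. Hence $Y_1\ge0$. By Lemma 1, $Y_2\ge0$ is the number of repeated traversals on $G_\pi$.

*Fixing the random choices.* Fix them so that the average of $Y_1+Y_2$ over all layerings is at most $2X$. By Markov's inequality, $Y_1+Y_2\le8X$ for at least three quarters of the layerings.

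Place the cut just after the run on $R_\pi$ first has $t=\lfloor h/2\rfloor$ touched vertices. Shifting the layers cyclically leaves $R_\pi$ unchanged. So for at least half of the layerings, layer $h$ is untouched at the cut, and the runs on $R_\pi$ and $G_\pi$ agree up to the cut. Let $\Pi$ be the set of layerings with both properties. Then $|\Pi|\ge(h!)^3/4$.

*Private edges.* Fix $\pi\in\Pi$ and consider the slots traversed up to the cut. Such a slot is *private* if it is the only one of them in its array and the run on $G_\pi$ does not traverse it after the cut. The others are *shared*.

An array with $j\ge2$ traversed slots contributes at least $j-1$ to $Y_1$. Hence there are at most $2Y_1+Y_2\le16X$ shared slots. Likewise, the set $P$ of vertices with a private slot has size at least $t-Y_1-Y_2\ge t-8X$.

There are $|P|$ private edges, so at least half of the vertices in $P$ have at most one private incoming edge. Among these, keep either those in even layers or those in odd layers, whichever are more. The resulting set $U$ satisfies
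$$|U|\ge|P|/4\ge n/24-2X-O(1).$$
The private edge of each $u\in U$ leads to the next layer, and thus to an ordinary vertex outside $U$.

We claim that, for $u\in U$, every ordinary $w$ with $\pi(w)\le\pi(u)-2$ reaches $u$ in $G_\pi$ without private edges. Each vertex in a layer before $h$ has at least two non-private edges to the next layer. So $w$ reaches two vertices of layer $\pi(u)-1$ in this way. At least one of them has a non-private edge to $u$, which proves the claim.

*Counting.* The signature of $\pi$ consists of the state and number of traversals at the cut, the sets of private and shared slots, the set $U$, and the contents of the shared slots. There are at most $2^{S+O(n)}n^{16X}$ signatures.

Fix a signature. For $u\in U$, let $T(u)$ be the set of targets of its private edge over all layerings in $\Pi$ with this signature. It consists of ordinary vertices outside $U$.

Let $\pi$ and $\pi'$ be two such layerings. Replace the contents of the private slots of $G_\pi$ by those of $G_{\pi'}$. The types ensure that no parallel edges arise, and the result is acyclic by Lemma 2. By the claim, every $w\in T(u)$ therefore has $\pi(w)\ge\pi(u)-1$. Some $w\in T(u)$ has $\pi(w)=\pi(u)+1$. Thus
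$$\Bigl|\pi(u)-\min_{w\in T(u)}\pi(w)\Bigr|\le1 .$$

The layers of the vertices outside $U$ consequently leave at most three choices for each vertex of $U$. At most $3^nh^{k-|U|}$ layerings have this signature. Since $(h!)^3\ge(h/e)^k$, we get
$$\tfrac14(h/e)^k\le2^{S+O(n)}\,n^{16X}\,h^{k-n/24+2X+O(1)} .$$
Taking logarithms proves the theorem. ∎

## 5 Graph Trimming with a Packed Stack

### 5.1 The Algorithm

Algorithm 1 is a DFS that abandons its path as soon as the path is known to reach a cycle. A vertex has status `NEW`, `SEEN` or `DEAD`. For a stack vertex $v$, the value $v.\mathit{pos}$ counts the slots that the search has *consumed*. Let
$$s=\lceil\log n\rceil,\quad B=s^2,\quad M=B\lceil n/s^3\rceil,\quad g=\lceil n/s^5\rceil,\quad J=\left\lfloor\frac{X}{M+2Bg}\right\rfloor .$$
Since $M\ge n/s$, we have
$$J\le s,\qquad JBg=O(n/s^2),\qquad JM\ge X-O(n/s).\tag{2}$$

```
Algorithm 1: Packed-Stack Graph Trimming
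 1  for v in V do v.status := NEW; v.tag := none
 2  for r := 1 to n with r.status = NEW do
 3      Push(r)
 4      while the stack is not empty do
 5          if a packed batch is on top then Unpack it
 6          v := the top vertex
 7          if v.pos = v.deg then v.status := DEAD; pop v
 8          else
 9              v.pos := v.pos + 1
10              w := v[v.pos], taken from a buffer if it is there
11              if w.status = NEW then Push(w)
12              else if w.status = SEEN then discard the stack

13  procedure Push(w)
14      w.status := SEEN; push a plain entry for w with w.pos = 0
15      if the stack has M+1 plain entries and fewer than J chunks
16          have been made then pack the lower M as a new chunk
```

Stack entries start as *plain* and may become *packed* and later *unpacked*. They never become plain again. The plain entries therefore form a top segment of the stack, and each vertex is packed at most once.

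**Packing.** A chunk is divided into *batches* of $B$ consecutive entries. List a batch from bottom to top as an $s\times s$ matrix, row by row:
$$u_{1,1},\dots,u_{1,s},\ u_{2,1},\ \dots,\ u_{s,s}.$$
View each successor array as a sequence of *blocks* of $g$ slots, the last possibly shorter. In a table indexed by vertices, $u_{i,j}$ receives the *tag* $(i,j)$ and the number of the block that contains slot $u_{i,j}.\mathit{pos}$. Tags are never erased. On the stack, the batch keeps only:

- the first vertex $u_{i,1}$ of each row;
- the last position $u_{i,s}.\mathit{pos}$ of each row;
- the column sums $\sigma_j=\sum_i u_{i,j}.\mathit{pos}$ for $j<s$.

**Unpacking.** The columns $j=1,\dots,s-1$ are processed in order.

1. For each row $i$, traverse the recorded block of $u_{i,j}$ *backwards* from its end. Stop at the first slot $q_i$ that holds a `SEEN` vertex with tag $(i,j+1)$.
2. If $\sum_iq_i=\sigma_j$, take $q_i$ as $u_{i,j}.\mathit{pos}$ and the vertex just read as $u_{i,j+1}$. Keep the part of the block after $q_i$ in a buffer.
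3. Otherwise, stop and use the following *fallback* for the whole batch. Go along each row from $u_{i,1}$. For each $j<s$, traverse the entire recorded block of $u_{i,j}$. Its first slot that does not hold a `DEAD` vertex gives $u_{i,j}.\mathit{pos}$ and $u_{i,j+1}$. Buffer the rest of the block.

**Correctness.** In the analysis, packed vertices still belong to the stack and retain their values of $\mathit{pos}$. The invariant of the while-loop is:

- **(I1)** Every `DEAD` vertex is trimmable. Every `SEEN` vertex outside the stack is live.
- **(I2)** Every stack vertex is `SEEN`. For a stack vertex $v$ below the top, $v[v.\mathit{pos}]$ is the vertex directly above it. All other consumed slots of stack vertices hold `DEAD` vertices.

**Lemma 6.** *Under the invariant, unpacking recovers all vertices and positions of the top batch with at most $2Bg$ traversals. The fallback is used only if the batch contains a live vertex.*

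*Proof.* Suppose that the vertices of column $j$ have been recovered correctly, as is the case for $j=1$. By (I2), slot $u_{i,j}.\mathit{pos}$ satisfies the stopping condition. Since the scan runs backwards, $q_i\ge u_{i,j}.\mathit{pos}$ for every $i$. The sums therefore agree exactly when all these inequalities are equalities. In that case, column $j+1$ is recovered correctly.

Otherwise, some $v=u_{i,j}$ has $q_i>v.\mathit{pos}$. Let $w=v[q_i]$. There are no parallel edges, so $w\ne u_{i,j+1}$. Tags within a batch are distinct, so $w$ is outside the batch. If $w$ is outside the stack, it is live by (I1). If not, it lies below the batch and reaches $v$ by (I2). In both cases, $v$ is live.

The fallback is correct by (I2). Each of at most $B$ blocks is traversed at most twice. ∎

**Theorem 3 (Soundness and Completeness).** *Algorithm 1 terminates with exactly the trimmable vertices `DEAD`.*

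*Proof.* By Lemma 6, packing and unpacking preserve the represented stack. Line 7 applies only when all successors of $v$ are `DEAD`, so $v$ is trimmable. When line 12 discards the stack, $w$ is either live or on the stack, so every stack vertex reaches a cycle. Pushing a vertex and consuming a slot with a `DEAD` vertex also preserve the invariant.

Every iteration consumes a slot or pops a vertex, so the algorithm terminates. At the end, the stack is empty and no vertex is `NEW`. The theorem follows from (I1). ∎

**Complexities.**

**Theorem 4.** *Let $0\le X\le n$. On a graph without parallel edges, Algorithm 1 makes at most $W+X$ traversals, of which at most $X$ are repeated. It can be implemented with $(n-X)\log m+O(n\log\log n)$ bits. For $X=n$, it runs in $O(n+W)$ time with $O(n\log\log n)$ bits on a word RAM.*

*Proof.* A trimmable vertex consumes all its slots. A live vertex leaves the stack in line 12, when its last consumed slot holds a live vertex and all earlier slots hold `DEAD` vertices. The consumed slots are therefore exactly the needed slots.

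Call a traversal *extra* unless it is the first traversal of a needed slot. Because of the buffers, line 10 makes no extra traversals. There are two cases for unpacking.

- If the batch has no live vertex, there is no fallback, and all slots of its vertices are needed. Only the traversals of the slots $u_{i,j}.\mathit{pos}$ are extra. There are at most $B$ of them.
- If the batch has a live vertex, at most $2Bg$ traversals are extra. That vertex is never popped, so the stack is discarded before any lower batch is unpacked. This case thus occurs at most once per chunk.

Altogether, at most $J(M+2Bg)\le X$ traversals are extra. Both traversal bounds follow.

An array has $O(s^5)$ blocks, so statuses, tags and block numbers take $O(n\log\log n)$ bits. A packed batch takes $O(s^2)=O(B)$ bits on the stack, for a total of $O(n)$. At any time, each chunk has at most one unpacked batch on the stack. By (2), these batches and their buffers take $O(JBgs)=O(n)$ bits.

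There are at most $M+1$ plain entries until $J$ chunks have been made, and at most $n-JM$ afterwards. By (2), both numbers are at most $n-X+O(n/s)$. A plain entry below the top is stored as the index of slot $v.\mathit{pos}$ of $v$ among all $m$ slots. This takes $\lceil\log m\rceil$ bits and, together with the out-degrees, determines $v$ and $v.\mathit{pos}$. The space bound follows because $\log m\le2s$.

For $X=n$, there are only $O(n/s)$ plain entries, so we can store $v$ and $v.\mathit{pos}$ separately. All operations then take constant time per vertex or traversal. ∎

### 5.2 Matching the Lower Bound

If only repeated traversals are restricted, an array may be read completely as soon as it is touched. Positions are then unnecessary.

**Theorem 5.** *For $0\le X\le n$, graphs without parallel edges can be trimmed deterministically in polynomial time with at most $X$ repeated traversals and $(n-X)\log n+O(n\log\log n)$ bits.*

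*Proof.* Run Algorithm 1. Once $J$ chunks have been made, replace each further call `Push(w)` by the following procedure. It keeps a list $Q$ of distinct vertices, initially $(w)$. While $Q$ is nonempty, it considers the last member $v$.

- If $v$ is `SEEN`, set it to `DEAD` and delete it from $Q$.
- If $v$ is `NEW`, set it to `SEEN` and traverse its array. Move each `NEW` successor to the end of $Q$, inserting it if it is absent. On meeting a `SEEN` successor, discard $Q$ and the stack, and return.

These steps preserve three properties:

1. The `SEEN` members of $Q$, in order, form a path that extends the stack path.
2. Each `NEW` member other than $w$ is a successor of the nearest `SEEN` member before it.
3. Once the array of a member $v$ has been read, each successor of $v$ is `DEAD` or lies after $v$ in $Q$.

By property 3, only trimmable vertices become `DEAD`. By property 1 and (I1), meeting a `SEEN` successor shows that the whole path is live. Discarded `NEW` members are still untouched, and the loop in line 2 has not yet passed them. If $Q$ empties without being discarded, $w$ is `DEAD`. Thus (I1) and (I2) hold on return, and the algorithm remains correct.

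The procedure repeats no traversal, so the count of repeated traversals in Theorem 4 still applies. The stack now has at most $M+1$ plain entries, which take $O(n)$ bits. The list $Q$ contains none of the $JM$ vertices that were packed. We store it as an array and move members by shifting in place. By (2), it takes at most $(n-JM)s=(n-X)\log n+O(n)$ bits. ∎

Theorems 1 and 5 together give the main result.

**Corollary 1.** *In the model of Section 2, for $0\le X\le n$, the least worst-case memory of a deterministic algorithm that trims all $n$-vertex graphs with at most $X$ repeated traversals is $(n-X)\log n\pm O(n\log\log n)$ bits. The same holds for deciding acyclicity.*

## 6 Related Work

### 6.1 Space-Efficient Graph Search

Asano et al. [1] introduced the idea of dropping parts of a DFS stack and restoring them later. Elmasry, Hagerup and Kammer [10] obtained linear time with $O(n\log\log n)$ bits by keeping short approximations of the dropped entries and their places on the stack. Hagerup [12], whose directed input representation includes incoming edges, reduced this to $O(n\log^{(k)}n)$ bits for every fixed $k$, where $\log^{(k)}$ is the $k$-fold logarithm.

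These are the closest predecessors of Section 5, and our tags and block numbers follow [10]. Their bounds give $O(n+m)$ traversals. The new part of Theorem 4 is the additive bound $W+X$, obtained by backward scans and column sums. Detecting one-directional errors with a sum is the principle of Berger's codes [2].

### 6.2 Lower Bounds for Acyclicity

Deciding acyclicity in one pass over an edge stream takes $\Omega(m)$ bits [5], and multi-pass bounds are also known [6]. There, the algorithm does not choose the order of the edges. When it does, AC-6-based trimming reads each edge at most once with $O(n\log n)$ bits, so those bounds do not transfer.

Lower bounds for testing acyclicity [8] allow adaptive access but do not restrict memory. The time-space bounds of Edmonds, Poon and Achlioptas [9] concern reachability in a structured pebble model. We know of no earlier $\Omega(n\log n)$ memory bound for acyclicity with adaptive access to successor arrays.

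Splicing is the usual rectangle argument from communication complexity. In that setting, undirected connectivity needs $\Omega(n\log n)$ bits deterministically [13], and directed cycle detection can be done with $O(n\log n)$ bits [7]. Our setting differs because the algorithm chooses how the input is split and may read edges on both sides of the cut. The doubling argument in Lemma 4 is the standard light-child argument [16].

## 7 Conclusions

We have studied how much memory trimming needs when it reads successor arrays sparingly. For graphs without parallel edges:

- A deterministic algorithm that traverses no edge twice needs $(1-o(1))\,n\log n$ bits, so AC-6-based trimming is optimal up to a constant factor.
- Zero-error randomization cannot reduce the memory to $o(n\log n)$ bits while keeping the expected number of traversals within $n/1000$ of AC-6.
- With $n$ additional traversals, $O(n\log\log n)$ bits and linear sequential time suffice.

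Three questions remain open. The first is whether a randomized algorithm can avoid all repeated traversals with $o(n\log n)$ bits if it may read edges that AC-6 skips. The second is the exact leading term for $W+X$ traversals, which we have placed between $(n-X)\log n$ and $2(n-X)\log n$ for deterministic algorithms. The third is whether $W+O(n)$ traversals are possible with $O(n)$ bits.
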